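\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Spectral Acceptance for Federated Learning with Heavy-Tailed and Contaminated Aggregates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents in privacy-preserving federated learning see only aggregated updates, which are noisy and may have been tampered with. For smooth convex losses satisfying the Polyak--\L{}ojasiewicz inequality, Liu \emph{et al.} give an acceptance criterion with expected error $O(\log T/\sqrt T)$ after $T$ uncontaminated rounds. This paper develops a criterion based on the spectrum of the updates accepted so far. Suppose that the noise has finite covariance $\Sigma$ and that an adaptive adversary replaces up to $Q$ aggregates. After an accelerated transient, the error is of order $[\tr\Sigma+\|\Sigma\|(\log(1/\delta)+Q)]/(\mu T)$ with probability $1-\delta$. This is minimax optimal up to an absolute constant. The sharpest earlier bounds known to us, obtained by gradient clipping, multiply $\log(1/\delta)$ by $\sqrt{\|\Sigma\|\tr\Sigma}$. For unlimited contamination, we give a test by which one agent verifies the final model on its own data. Its statistical cost is also optimal, and for isotropic noise it grows with the square root of the dimension. No moments beyond the second are assumed.
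\end{abstract}

\section*{Nomenclature}
\noindent\begin{tabular}{ll}
$L$, $\mu$, $\kappa$ & Smoothness constant, Polyak--\L{}ojasiewicz (PL) constant, ratio $L/\mu$\\
$\eps$, $\delta$, $Q$ & Target error, failure probability, bound on the number of contaminated rounds\\
$\sigma_1^2$, $\sigma_\infty^2$ & Bounds on the trace and operator norm of the covariance of a clean aggregate\\
$s_2^2$, $s_\infty^2$ & Bounds on the Frobenius and operator norms of the covariance of one agent's gradient\\
$\|\cdot\|$, $B(z,R)$ & Euclidean or operator norm, closed Euclidean ball\\
$C$, $c$ & Positive absolute constants, which may change between occurrences
\end{tabular}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning lets data centers train a common decision model without pooling their operating records. The masking that protects individual updates also prevents anyone from inspecting them. Protection against outliers and false data must therefore act on the aggregates.

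Liu \emph{et al.} \cite{source} let each agent accept or reject an aggregate and mix accepted updates through momentum. Their convergence theorem states that the expected error is $O(\log T/\sqrt T)$ for a convex, smooth PL loss with unbiased gradients of bounded variance. Its analysis takes the acceptance decisions outside the conditional expectation and does not model contamination. The filtering effect is supported by experiments.

In expectation, the optimal rate $1/T$ follows from restarted accelerated stochastic approximation \cite{lan,gl}. Guarantees for a single run are harder when only the variance is finite. Clipping and confidence boosting \cite{nazin,davis,gorbunov,sadiev} multiply the total variance $\sigma_1^2$ by $\log(1/\delta)$. Refined analyses of clipping \cite{das,zliu} reduce this coefficient to $\sigma_1\sigma_\infty$. For estimating a single mean, the optimal coefficient is $\sigma_\infty^2$, and the same coefficient multiplies the number of outliers \cite{lm,dl,dkp}. Such an estimator can be applied to a fresh batch at every step \cite{prasad}, but its cost is then multiplied by the number of steps. Methods that reuse a stored sample of loss functions \cite{gao} need a stronger form of access. Related recent work treats heavy tails for general PL objectives \cite{ou} and Byzantine workers whose individual messages are visible \cite{gaucher,ruan}. Table~\ref{tab} summarizes the closest bounds.

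A separate question is whether an agent can check a model supplied by parties it does not trust. Verification can need fewer samples than learning in the PAC model \cite{grsy,ms}, and stochastic approximation can be validated through averaged linear models \cite{lns}. The check used below reduces to estimating the squared norm of a mean. Its Gaussian theory is classical \cite{ingster,cq}. With only two moments, the median-of-means method of \cite{jl} multiplies the Frobenius norm of the covariance by $\log(1/\delta)$, whereas the Gaussian rate has $\sqrt{\log(1/\delta)}$.

\begin{table}[t]
\centering
\caption{Noise Dependence of Earlier and Present Bounds, with $\Lambda=\ln(1/\delta)$}
\label{tab}
\begin{tabular}{lll}
\toprule
Approach & Guarantee & Leading term of the error\\
\midrule
Acceptance with momentum mixing \cite{source} & Expectation & $\sigma_1^2\log T/\sqrt T$\\
Restarted acceleration \cite{gl} & Expectation & $\sigma_1^2/T$\\
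Clipping or boosting \cite{nazin,davis,gorbunov,sadiev} & Probability $1-\delta$ & $\sigma_1^2\Lambda/T$\\
Refined clipping \cite{das,zliu} & Probability $1-\delta$ & $(\sigma_1^2+\sigma_1\sigma_\infty\Lambda)/T$\\
Robust mean at each of $n$ steps \cite{prasad,dl} & Probability $1-\delta$, $Q$ replacements & $n(\sigma_1^2+\sigma_\infty^2(\Lambda+Q))/T$\\
\textbf{Theorem \ref{thm:main}} & Probability $1-\delta$, $Q$ replacements & $(\sigma_1^2+\sigma_\infty^2(\Lambda+Q))/T$\\
\bottomrule
\multicolumn{3}{l}{\footnotesize Curvature constants and additional logarithms in earlier bounds are omitted. Rows 2--5 refer to strongly convex losses.}
\end{tabular}
\end{table}

This paper closes both gaps. Its contributions are the following.
\begin{itemize}
\item We give an online acceptance criterion under which optimization attains the optimal rate of robust mean estimation (Theorem~\ref{thm:main}). The statistical term has no extra factor depending on $\kappa$, $T$ or the dimension. When $\Lambda\ge\sigma_1^2/\sigma_\infty^2$, it improves on refined clipping by a factor of order $\sigma_1/\sigma_\infty$, which is $\sqrt d$ for isotropic noise in $\R^d$.
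\item We give a verification test that remains sound when every message is forged, and that attains the Gaussian testing rate under two moments (Theorem~\ref{thm:audit}).
\item We show by classical lower-bound arguments that both statistical terms are optimal (Theorem~\ref{thm:lower}).
\end{itemize}

Several tools are borrowed. The criterion is a dimension-free variant of the barrier of Batson, Spielman and Srivastava \cite{bss}, in the soft-edge form of \cite{sv}. A barrier was used to select a well-behaved subsample in \cite{csv}. The concentration argument combines an inequality in the style of Catoni \cite{catoni} with the method of mixtures \cite{aps}, and the outer iteration is that of \cite{lan,gl}. To our knowledge, the bound for irrevocably filtered sums in Lemma~\ref{lem:sum}, the submatrix test in Algorithm~\ref{alg:audit}, and the resulting rates are new.

Section II states the model. Section III presents the two procedures and their guarantees, Section IV proves the lower bounds, and Section V concludes. The convergence proof is in the Appendix.

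\section{Formulation of the Learning Problem}
\subsection{Loss and Clean Aggregates}
The global loss $f:\R^d\to\R$ is convex and $L$-smooth, attains its minimum $f^\star$, and satisfies $\|\nabla f\|^2\ge2\mu(f-f^\star)$ with $0<\mu\le L$. The minimizer need not be unique. The PL inequality implies quadratic growth \cite[Thm.~2 and its proof]{kns}:
\begin{equation}\label{eq:qg}
f(x)-f^\star\ge\tfrac\mu2\operatorname{dist}(x,\arg\min f)^2 .
\end{equation}
Training starts at a point $\theta_0$ with $f(\theta_0)-f^\star\le\Delta_0$.

In round $r$, the agents compute stochastic gradients at a common point $p$ and form a weighted average $g_r$, called the clean aggregate. Conditionally on everything that happened before the round, we assume
\begin{equation}\label{eq:noise}
\E g_r=\nabla f(p),\qquad \tr\operatorname{Cov}(g_r)\le\sigma_1^2,\qquad \|\operatorname{Cov}(g_r)\|\le\sigma_\infty^2 .
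\end{equation}
The last condition is no restriction, since $\sigma_\infty=\sigma_1$ is always admissible. If the masking weights are drawn independently of the mini-batches, the hypotheses of \cite{source} give \eqref{eq:noise} by Jensen's inequality, with $\sigma_1^2=\sigma^2+\zeta^2$ in the notation used there. For $m$ independent agents with equal weights, both bounds are $1/m$ times the single-agent bounds.

\subsection{Contaminated Aggregates}
All agents receive the same vector $\tilde g_r$. An adversary sees the history and $g_r$, and may then choose $\tilde g_r$ arbitrarily. It may set $\tilde g_r\ne g_r$ in at most $Q$ rounds. The algorithm knows $L,\mu,\Delta_0,\sigma_1,\sigma_\infty$ and $Q$, but not which rounds are contaminated. The setting of the convergence theorem in \cite{source} is $Q=0$.

\section{Spectral Acceptance Approach}
\subsection{Acceptance Criterion}
Large updates in scattered directions mostly cancel, and rejecting all of them creates too much bias. Large updates in a common direction accumulate. To tell these cases apart, the criterion keeps the sum $M$ of the outer products of the accepted vectors.

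Fix $k\ge1$. For $M\succeq0$ with eigenvalues $\lambda_i$ and for $u>\|M\|$, let
\begin{equation}\label{eq:phi}
\Phi(u,M)=\frac ku+\sum_i\Big(\frac1{u-\lambda_i}-\frac1u\Big).
\end{equation}
This function decreases strictly from $+\infty$ to $0$ as $u$ grows. Let $u(M)$ be the solution of $\Phi(u,M)=1$. It is a smoothed upper bound on the largest eigenvalue, it is nondecreasing in $M$, and $u(0)=k$. Starting from $M=0$, a vector $Y$ is \emph{accepted} if
\begin{equation}\label{eq:gate}
u(M+YY^\top)\le u(M)+1 .
\end{equation}
On acceptance, $M$ is replaced by $M+YY^\top$. On rejection, $M$ is unchanged. No decision is revised later.

\subsection{Federated Learning with Spectral Acceptance}
One stage takes a starting point $z_0$, a radius $R$, a target $\eps$ and a level $k\ge\max(Q,1)$. Its parameters are
\begin{subequations}\label{eq:par}
\begin{gather}
\tau=\frac{\eps}{3R},\qquad n=\big\lceil5R\sqrt{L/\eps}\,\big\rceil,\qquad
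A_t=\frac{t(t+1)}2,\qquad \alpha_t=\frac t{A_t},\qquad \omega_t=\frac t{A_n},\\
\bar\sigma^2=\sigma_\infty^2+\frac{\sigma_1^2}k,\qquad \lambda=\frac{420k}\tau,\qquad
b_0=\lceil128(k+\ln n)\rceil,\qquad b=1+\Big\lfloor\frac{8\cdot68^2\lambda^2\bar\sigma^2}{kn}\Big\rfloor .
\end{gather}
\end{subequations}
Each step first computes a rough \emph{center} from $b_0$ aggregates. Among all subsets with at least $3b_0/4$ elements, choose one whose scatter matrix $\sum(\tilde g-\text{mean})(\tilde g-\text{mean})^\top$ has the least operator norm, and take its mean. This is the rule of \cite{allouah}, up to normalization. The next $b$ aggregates refine the center through \eqref{eq:gate}. The matrix $M$ is kept throughout the stage, so the statistical cost of confidence and contamination is paid once per stage.

\begin{algorithm}[t]
\caption{$\textsc{Stage}(z_0,R,\eps,k)$}\label{alg:stage}
\begin{algorithmic}[1]
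\STATE Set the parameters \eqref{eq:par}, $x_0=z_0$, and $M=0\in\R^{(d+1)\times(d+1)}$
\FOR{$t=1,\dots,n$}
\STATE $p_t=(1-\alpha_t)x_{t-1}+\alpha_tz_{t-1}$
\STATE Define $J_t:\R^d\to\R^{d+1}$ by $J_tg=(g,\ip{g}{z_{t-1}-z_0}/R)$
\STATE Run $b_0$ rounds at $p_t$ and compute their center $c_t$
\FOR{each of $b$ further rounds $j$ at $p_t$}
\STATE Apply \eqref{eq:gate} to $Y_j=(\lambda\omega_t/b)J_t(\tilde g_j-c_t)$ and update $M$
\STATE Set $\chi_j=1$ if $Y_j$ is accepted and $\chi_j=0$ otherwise
\ENDFOR
\STATE $\hat g_t=c_t+b^{-1}\sum_j\chi_j(\tilde g_j-c_t)$, summing over these $b$ rounds
\STATE Let $z_t$ be the projection of $z_{t-1}-(R/\tau)\omega_t\hat g_t$ onto $B(z_0,R)$
\STATE $x_t=(1-\alpha_t)x_{t-1}+\alpha_tz_t$
\ENDFOR
\STATE \textbf{return} $x_n$
\end{algorithmic}
\end{algorithm}

For a final target $\eps<\Delta_0$, put $S=\lceil\log_2(\Delta_0/\eps)\rceil$. Starting from $\theta=\theta_0$, perform
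\begin{equation}\label{eq:restart}
\theta\leftarrow\textsc{Stage}\Big(\theta,\ 4\sqrt{\eps_l/\mu},\ \eps_l,\ Q+\ln(10l^2/\delta)\Big),\qquad \eps_l=2^{l-1}\eps,
\end{equation}
for $l=S,S-1,\dots,1$. Call the result $\hat\theta$.

\begin{theorem}\label{thm:main}
Let $0<\delta\le1/10$ and $\sigma_*^2=\sigma_1^2+\sigma_\infty^2(\ln(1/\delta)+Q)$.

(i) Under the assumptions of Section II, $f(\hat\theta)-f^\star\le\eps$ with probability at least $1-\delta$. The number of rounds is at most
\begin{equation}\label{eq:main}
C\sqrt\kappa\,S\Big(Q+\ln\frac{\kappa S}\delta\Big)+C\,\frac{\sigma_*^2}{\mu\eps}.
\end{equation}

(ii) Without the PL inequality, suppose that a minimizer lies in $B(\theta_0,R)$. Then $\textsc{Stage}(\theta_0,R,\eps,Q+\ln(5/\delta))$ has error at most $\eps$ with probability at least $1-\delta$. It uses at most $Cn(Q+\ln(n/\delta))+CR^2\sigma_*^2/\eps^2$ rounds, with $n$ as in \eqref{eq:par}.
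\end{theorem}

The proof is in the Appendix. For $Q=0$, the first term of \eqref{eq:main} has the same form as for restarted accelerated clipping \cite{sadiev}. The improvement is in the second term, which dominates for small $\eps$.

The theorem also improves on \cite{source} in expectation. The radii in \eqref{eq:restart} sum to at most $14\sqrt{\Delta_0/\mu}$, so \eqref{eq:qg} and smoothness give $f(\hat\theta)-f^\star\le128\kappa\Delta_0$ on every run. Taking $\delta=\eps/(128\kappa\Delta_0)$ yields expected error at most $2\eps$. For fixed $Q$, this is a rate of $O(\log T/T)$.

\subsection{Verifiable Model Acceptance Scheme}
If more than $Q$ rounds are contaminated, Theorem~\ref{thm:main} does not apply. An agent can still audit the last stage, for which $R=4\sqrt{\eps/\mu}$ and $n=\lceil20\sqrt\kappa\,\rceil$. The points of a stage define the affine function
\begin{equation}\label{eq:psi}
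\Psi(z)=\sum_{t=1}^n\omega_t\ip{\nabla f(p_t)}{z_t-z}+\frac L{A_n}\sum_{t=1}^n\|z_t-z_{t-1}\|^2=a+\ip{\bar g}{x_n-z},
\end{equation}
where $a=\Psi(x_n)$ and $\bar g=\sum_t\omega_t\nabla f(p_t)$. By Lemma~\ref{lem:cert}, $f(x_n)-f(z)\le\Psi(z)$ for all $z$, however the $z_t$ were produced. It therefore suffices to check that $a$ and $\|\bar g\|^2$ are small.

As in \cite{source}, the agent's own gradients are unbiased for $\nabla f$. We assume that its fresh samples are independent, with a law depending only on the query point. Their covariances have Frobenius norm at most $s_2^2$ and operator norm at most $s_\infty^2$. Set
\[
K=\lceil128\ln(5/\delta)\rceil,\qquad b'=1+\Big\lfloor\frac{2560\max(s_\infty^2,s_2^2/\sqrt K)}{n\mu\eps}\Big\rfloor .
\]
A \emph{replicate} of $(a,\bar g)$ is obtained by replacing each $\nabla f(p_t)$ with the mean of $b'$ fresh local gradients at $p_t$.

\begin{algorithm}[t]
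\caption{Local Verification of the Final Model}\label{alg:audit}
\begin{algorithmic}[1]
\STATE Given $z_0,\dots,z_n$, reject unless all of them lie in $B(z_0,R)$
\STATE Compute $p_t$ and $x_t$ as in Algorithm~\ref{alg:stage}
\STATE Draw $2K$ independent replicates $(a_i,G_i)_{i\le K}$ and $(a'_j,G'_j)_{j\le K}$
\STATE Form the $K\times K$ matrix $P_{ij}=\ip{G_i}{G'_j}$
\STATE Accept $x_n$ if the median of $a_1,\dots,a_K$ is at most $2\eps$ and some submatrix of $P$ with at least $3K/4$ rows and $3K/4$ columns has operator norm at most $K\mu\eps$; otherwise reject
\end{algorithmic}
\end{algorithm}

\subsection{Security Analysis}
\textbf{Threat Model:} The adversary controls the aggregator, all other agents and every message. It knows $f$ and has unlimited computing power. It cannot alter the auditing agent's own samples, which are drawn after $z_0,\dots,z_n$ are fixed.

\begin{theorem}\label{thm:audit}
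Let $0<\delta\le1/10$. Algorithm~\ref{alg:audit} uses at most
\begin{equation}\label{eq:audit}
C\sqrt\kappa\ln(1/\delta)+C\,\frac{s_2^2\sqrt{\ln(1/\delta)}+s_\infty^2\ln(1/\delta)}{\mu\eps}
\end{equation}
local gradients. Against any adversary, the probability that it accepts a model with $f(x_n)-f^\star>18\eps$ is at most $\delta$. Under the assumptions of Theorem~\ref{thm:main}(i), it accepts $\hat\theta$ with probability at least $1-2\delta$.
\end{theorem}

For example, let $m$ independent agents have noise covariance $s_\infty^2I_d$, and fix $\delta$ and $Q$. In units of $s_\infty^2/(\mu\eps)$, learning alone takes order $d$ samples. Federated training takes order $d/m$ samples per agent, and verification takes order $\sqrt d$.

\begin{proof}
The sample count is $2Knb'$, which gives \eqref{eq:audit}. Condition on $z_0,\dots,z_n$ and put $\rho=\mu\eps/1280$. The errors $\xi_i=G_i-\bar g$ and $\xi'_j=G'_j-\bar g$ are independent and centered, with a common covariance $\Gamma$. Since $\sum_t\omega_t^2\le2/n$ and $\|z_t-x_n\|\le2R$, the choice of $b'$ gives
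\[
\|\Gamma\|\le\rho,\qquad\tr\Gamma^2\le K\rho^2,\qquad\operatorname{Var}(a_i)\le4R^2\rho=\eps^2/20 .
\]

Apply Lemma~\ref{lem:subset} to the vectors $\Gamma^{1/2}\xi'_j$, whose covariance is $\Gamma^2$. It gives at least $7K/8$ indices $j$ such that the matrix $\Xi$ with these rows $\xi_j'^\top$ satisfies $\|\Xi\Gamma\Xi^\top\|\le576K\rho^2$. Given the $\xi'_j$, the vectors $\Xi\xi_i$ have covariance $\Xi\Gamma\Xi^\top$ and dimension at most $K$. A second application gives at least $7K/8$ indices $i$ such that the resulting submatrix of $(\ip{\xi_i}{\xi'_j})$ has squared norm at most $576K\cdot576K\rho^2$.

By Chebyshev's inequality, each of the events
\[
|\ip{\xi_i}{\bar g}|>4\sqrt\rho\,\|\bar g\|,\qquad|\ip{\xi'_j}{\bar g}|>4\sqrt\rho\,\|\bar g\|,\qquad|a_i-a|>\eps
\]
has probability at most $1/16$. By Hoeffding's inequality, each type occurs for at most $K/8$ indices, except with probability $e^{-K/128}$. Discard the indices of the first two types.

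The five exceptional events have total probability at most $5e^{-K/128}\le\delta$. Outside them, the median of the $a_i$ is within $\eps$ of $a$, and there are sets $\A^*,\B^*$ of size at least $3K/4$ with
\begin{equation}\label{eq:sub}
\big\|(P_{ij}-\|\bar g\|^2)_{i\in\A^*,j\in\B^*}\big\|\le K(576\rho+8\sqrt\rho\,\|\bar g\|)\le K\Big(\frac{\mu\eps}2+\frac{\|\bar g\|^2}4\Big).
\end{equation}

\emph{Soundness.} Suppose that the test accepts. Then $a\le3\eps$. The accepting submatrix shares at least $K/2$ rows and $K/2$ columns with the one in \eqref{eq:sub}. On the common part, the triangle inequality gives
\[
\frac K2\|\bar g\|^2\le K\mu\eps+K\Big(\frac{\mu\eps}2+\frac{\|\bar g\|^2}4\Big),
\]
so $\|\bar g\|^2\le6\mu\eps$. Write $\Delta=f(x_n)-f^\star$. Lemma~\ref{lem:cert} at the minimizer nearest to $x_n$, together with \eqref{eq:qg}, gives
\[
\Delta\le a+\|\bar g\|\sqrt{2\Delta/\mu}\le a+\Delta/2+\|\bar g\|^2/\mu .
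\]
Hence $\Delta\le18\eps$.

\emph{Completeness.} The proof of Theorem~\ref{thm:main}(i) shows that, with probability at least $1-\delta$, the last stage has a minimizer $x^\star\in B(z_0,R/2)$ and satisfies $\Psi\le\eps$ on $B(z_0,R)$. Then $a\le\eps$. Since $\Psi(x^\star)\ge0$, moving a distance $R/2$ from $x^\star$ along $-\bar g$ shows that $R\|\bar g\|/2\le\eps$. Thus $\|\bar g\|^2\le\mu\eps/4$. By \eqref{eq:sub}, the submatrix of $P$ on $\A^*\times\B^*$ has norm at most $K\mu\eps(\frac14+\frac12+\frac1{16})$. Both conditions of the test hold.
\end{proof}

\subsection{Computational Complexity Analysis}
\textit{1) Acceptance:} each test \eqref{eq:gate} needs an eigendecomposition and a scalar root search. The matrix work takes $O(d^3)$ operations and $O(d^2)$ memory, which is more than clipping requires. Only aggregates are used, so individual gradients can remain masked.

\textit{2) Centering:} the subset rule keeps the proof self-contained, but direct enumeration is exponential in $b_0$. The proof uses only property \eqref{eq:center}. If the clean aggregates at a fixed point are independent and identically distributed, the polynomial-time estimator of \cite{dl} can be substituted. For $q\le1/2$, from $N\ge C(Q+\ln(1/q))$ samples with at most $Q$ replacements, it has squared error at most $C(\sigma_1^2+\sigma_\infty^2(Q+\ln(1/q)))/N$ with probability $1-q$. Taking $q=e^{-k}/n$ and $N$ a large constant multiple of $k+\ln n$ gives \eqref{eq:center}. Training then takes time polynomial in $d$ and the number of rounds, and Theorem~\ref{thm:main} is unchanged.

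\textit{3) Verification:} forming $P$ takes $O(K^2d)$ operations. Exhaustive search examines at most $4^K=\delta^{-O(1)}$ submatrices, independently of $d$. We do not give a search that is polynomial in $\ln(1/\delta)$.

\section{Optimality of the Statistical Terms}
The next theorem transfers known lower-bound arguments for estimating and testing a mean \cite{lm,dl,ingster} to the present model.

\begin{theorem}\label{thm:lower}
Let $0<\delta\le1/10$, $0<\sigma_\infty\le\sigma_1$ and $0<s_\infty\le s_2$.

(i) Suppose that $18\mu\eps\le\sigma_\infty^2$. If an algorithm sees $T$ aggregates and has error at most $\eps$ with probability $1-\delta$ on every instance of Section II, in every dimension, then $T\ge c\sigma_*^2/(\mu\eps)$.

(ii) In any protocol with the two guarantees of Theorem~\ref{thm:audit} in every dimension, even an interactive one, the verifying agent's total budget $T$ of local gradients satisfies
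\[
T\ge c\,\frac{s_2^2\sqrt{\ln(1/\delta)}+s_\infty^2\ln(1/\delta)}{\mu\eps}.
\]
\end{theorem}

\begin{proof}
Let $f_\nu(x)=\frac\mu2\|x\|^2-\ip\nu x$, with stochastic gradient $\mu x-\xi$, where $\E\xi=\nu$. A query is equivalent to one sample of $\xi$, and the error at $x$ is $\|\mu x-\nu\|^2/(2\mu)$.

(i) Take $d=\lfloor\sigma_1^2/\sigma_\infty^2\rfloor$ and $\xi\sim N(\nu,\sigma_\infty^2I_d)$. Under a Gaussian prior on $\nu$, the posterior is Gaussian, and a ball of given radius has the largest posterior mass when centered at the posterior mean. Letting the prior variance tend to infinity bounds the worst-case success probability by $\Pr(\sigma_\infty^2\chi_d^2/T\le2\mu\eps)$. The $(1-\delta)$-quantile of $\chi_d^2$ is at least $c(d+\ln(1/\delta))$. Hence $T\ge c(\sigma_1^2+\sigma_\infty^2\ln(1/\delta))/(\mu\eps)$.

For the term in $Q$, take $d=1$, $h=\sqrt{2\mu\eps}$ and $q=9h^2/\sigma_\infty^2\le1$. Compare $\xi=0$ with the law that equals $3h/q$ with probability $q$ and zero otherwise. The second law has mean $3h$ and variance at most $\sigma_\infty^2$. If $Tq<Q/2$, Markov's inequality shows that the adversary can replace every nonzero sample by zero with probability at least $1/2$. On the all-zero input the algorithm must return $|\mu x|\le h$ with probability at least $0.9$. It then fails under the second law with probability at least $0.45$. Thus $T\ge Q\sigma_\infty^2/(36\mu\eps)$.

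(ii) Take $d=\lfloor s_2^4/s_\infty^4\rfloor$ and $\xi\sim N(\nu,s_\infty^2I_d)$. Under $P_0$, let $\nu=0$ and let everyone be honest. Under $P_1$, let $\nu$ have independent random signs, coordinates of equal magnitude, and norm $13\sqrt{\mu\eps}$. The adversary simulates the other parties as they would behave for $\nu=0$. The two experiments then differ only in the law of the agent's $T$ samples.

Let $\mathcal E$ be the event that the agent rejects or that $\|\mu x\|>6\sqrt{\mu\eps}$. The guarantees imply $P_0(\mathcal E)\le3\delta$ and $P_1(\mathcal E)\ge1-\delta$. With $w=169T\mu\eps/s_\infty^2$ and an independent copy $\nu'$ of $\nu$, the likelihood ratio has second moment
\[
\E\exp(T\ip\nu{\nu'}/s_\infty^2)=\cosh(w/d)^d\le\exp\min\{w,w^2/(2d)\}.
\]
By the Cauchy--Schwarz inequality, this is at least $(1-\delta)^2/(3\delta)\ge\delta^{-0.4}$. Hence $w\ge c(\ln(1/\delta)+\sqrt{d\ln(1/\delta)})$, as claimed.
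\end{proof}

\section{Conclusions}
A spectral acceptance criterion gives smooth convex PL learning the optimal statistical rate under finite variance and adaptive contamination. A single agent can also verify the result at the optimal statistical cost without trusting any message. These guarantees concern a new update rule which, unlike the recursion of \cite{source}, uses the curvature and noise constants. The numerical constants are large and have not been optimized, and no experiments are reported. We do not claim that the first terms of \eqref{eq:main} and \eqref{eq:audit} are optimal. In particular, \eqref{eq:main} covers contaminated fractions $Q/T$ up to order $1/(\sqrt\kappa S)$, and we leave the case of a constant fraction open.

\appendix
\subsection{Preliminaries of the Spectral Acceptance Criterion}
\begin{lemma}[One test]\label{lem:one}
Let $k\ge1$ and $M\succeq0$. Then $\|M\|\le u(M)-1$ and $\tr M\le u(M)^2$. If $X$ is a random vector and $\Gamma=\E XX^\top$ satisfies $\|\Gamma\|\le\gamma$ and $\tr\Gamma\le k\gamma$, then
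\[
\E\min\{1,\ u(M+XX^\top)-u(M)\}\le18\gamma .
\]
\end{lemma}
\begin{proof}
Write $u=u(M)$. Every summand in \eqref{eq:phi} is at least $\lambda_i/u^2\ge0$, so $\tr M\le u^2$. Keeping only the largest eigenvalue and using $k\ge1$ gives $1\ge1/(u-\|M\|)$.

Put $H=(uI-M)^{-1}$ and $Z=-\partial_u\Phi(u,M)=k/u^2+\tr(H^2-u^{-2}I)$. For $0\le h\le1$ and $0\le s\le\|M\|$ we have $u+h-s\le2(u-s)$. Therefore
\[
-\partial_u\Phi(u+h,M)=\frac k{(u+h)^2}+\sum_i\int_0^{\lambda_i}\frac{2\,ds}{(u+h-s)^3}\ge\frac Z8,
\]
and so $\Phi(u+h,M)\le1-hZ/8$.

Suppose that $X^\top HX\le1/2$ and that $h:=16X^\top H^2X/Z\le1$. The matrix $H_h=((u+h)I-M)^{-1}$ satisfies $H_h\preceq H$ and $H_h^2\preceq H^2$. In particular $X^\top H_hX<1$, so $u+h>\|M+XX^\top\|$. The Sherman--Morrison formula gives
\[
\Phi(u+h,M+XX^\top)=\Phi(u+h,M)+\frac{X^\top H_h^2X}{1-X^\top H_hX}\le1-\frac{hZ}8+2X^\top H^2X=1 .
\]
Thus $u(M+XX^\top)\le u+h$. It follows that, for every $X$,
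\[
\min\{1,u(M+XX^\top)-u\}\le2X^\top HX+16X^\top H^2X/Z,
\]
since the right side exceeds $1$ if either supposition fails. Finally, $H\succeq u^{-1}I$ implies
\[
\tr(\Gamma H)\le\frac{k\gamma}u+\gamma\tr(H-u^{-1}I)=\gamma,\qquad
\tr(\Gamma H^2)\le\frac{k\gamma}{u^2}+\gamma\tr(H^2-u^{-2}I)=\gamma Z .
\]
Taking expectations completes the proof.
\end{proof}

The following consequence is a form of the subsample bounds in \cite{csv,dkp}.

\begin{lemma}[Large subsample]\label{lem:subset}
Let $X_1,\dots,X_K$ be adapted to a filtration. Suppose that their conditional second-moment matrices have norm at most $\rho$ and trace at most $K\rho$. With probability at least $1-e^{-K/128}$, some set $\A$ of at least $7K/8$ indices satisfies $\|\sum_{j\in\A}X_jX_j^\top\|\le576K\rho$.
\end{lemma}
\begin{proof}
We may assume $\rho>0$. Apply \eqref{eq:gate} with $k=K$ to the vectors $X_j/\sqrt{288\rho}$. By Lemma~\ref{lem:one}, each is rejected with conditional probability at most $1/16$. By the Azuma--Hoeffding inequality, more than $K/8$ are rejected with probability at most $e^{-K/128}$. The final matrix has $\|M\|\le u(M)\le2K$, so the accepted indices form the required set.
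\end{proof}

\begin{lemma}[Filtered sums]\label{lem:sum}
Let $(X_j,Y_j)_{j\le N}$ be adapted to $(\F_j)$, and put $\bar X_j=\E[X_j\mid\F_{j-1}]$ and $\Gamma_j=\E[X_jX_j^\top\mid\F_{j-1}]$. Suppose that
\[
\|\Gamma_j\|\le k/N,\qquad\tr\Gamma_j\le k^2/N,
\]
and that $Y_j\ne X_j$ for at most $k$ indices. Apply \eqref{eq:gate} to $Y_1,\dots,Y_N$ in order, with acceptance indicators $\chi_j$. For any fixed partition $I_1,\dots,I_n$ of $\{1,\dots,N\}$, with probability at least $1-2e^{-k}$,
\[
\sum_{t=1}^n\Big\|\sum_{j\in I_t}(\chi_jY_j-\bar X_j)\Big\|^2\le(420k)^2 .
\]
\end{lemma}
\begin{proof}
Let $M_j$ be the matrix after $j$ tests. Set $\iota_j=1$ if $Y_j=X_j$ and $\chi_j=1$, and $\iota_j=0$ otherwise. Put $D=\sum_j(1-\iota_j)$.

\emph{Growth of the barrier.} Let $h_j=\min\{1,u(M_{j-1}+X_jX_j^\top)-u(M_{j-1})\}\in[0,1]$. Lemma~\ref{lem:one} gives
\[
\E[e^{h_j}\mid\F_{j-1}]\le1+18(e-1)k/N\le e^{31k/N}.
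\]
Hence $\sum_jh_j\le32k$, except with probability $e^{-k}$. An unaltered vector raises $u$ by at most $h_j$, and $h_j=1$ if it is rejected. An altered vector raises $u$ by at most $1$. On this event, therefore,
\begin{equation}\label{eq:barrier}
D\le33k,\qquad\|M_N\|\le u(M_N)\le34k,\qquad\tr M_N\le(34k)^2 .
\end{equation}

\emph{Embedding.} For $j\in I_t$, now regard $X_j,Y_j,\bar X_j$ and $\Gamma_j$ as supported on the $t$-th block of a direct sum of $n$ copies of the original space. The decisions $\chi_j$ are unchanged. The quantity to be bounded becomes $\|W+W'\|^2$, where
\[
W=\sum_j(\iota_jX_j-\bar X_j),\qquad W'=\sum_{j:\,Y_j\ne X_j}\chi_jY_j .
\]
The matrix $\sum_j\chi_jY_jY_j^\top$ is now block diagonal, and its blocks sum to $M_N$. Its norm and trace thus obey the bounds in \eqref{eq:barrier}. On that event, the Cauchy--Schwarz inequality gives $\|W'\|\le\sqrt{k\cdot34k}\le6k$. Moreover, $V=\sum_j(\iota_jX_jX_j^\top+\Gamma_j)$ satisfies
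\begin{equation}\label{eq:V}
\|V\|\le35k,\qquad\tr V\le1157k^2 .
\end{equation}

\emph{Concentration.} For every real $s$ and each $\iota\in\{0,1\}$,
\begin{equation}\label{eq:scalar}
\exp\big(\iota(s-s^2)-(1-\iota)\big)\le1+s+s^2 .
\end{equation}
Indeed, the right side is at least $3/4$, which settles the cases $\iota=0$ and $s<-1/2$. In the remaining case, $s-s^2\le\ln(1+s)$.

The right side of \eqref{eq:scalar} does not involve $\iota$, so $\iota_j$ may depend on $X_j$ in any way. Fix a vector $v$ and take $s=\ip v{X_j}$. The conditional expectation of the right side is at most $\exp(\ip v{\bar X_j}+v^\top\Gamma_jv)$. Iterating over $j$ yields
\[
\E\exp\big(\ip vW-v^\top Vv-D\big)\le1 .
\]
Integrating over $v\sim N(0,k^{-1}I)$ gives
\[
\E\Big[e^{-D}\det(I+2V/k)^{-1/2}\exp\big(\tfrac12W^\top(kI+2V)^{-1}W\big)\Big]\le1 .
\]
Use Markov's inequality and $\ln\det(I+2V/k)\le2\tr V/k$. Except with probability $e^{-k}$,
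\[
\|W\|^2\le2(k+2\|V\|)(k+D+\tr V/k).
\]
By \eqref{eq:barrier} and \eqref{eq:V}, the right side is at most $2\cdot71\cdot1191\,k^2<(412k)^2$. Adding the bound on $\|W'\|$ proves the lemma.
\end{proof}

\begin{lemma}[Accelerated averaging \cite{lan}]\label{lem:cert}
For arbitrary $z_0,\dots,z_n$, define $p_t$ and $x_t$ as in Algorithm~\ref{alg:stage}. Then $f(x_n)-f(z)\le\Psi(z)$ for every $z\in\R^d$.
\end{lemma}
\begin{proof}
Since $x_t-p_t=\alpha_t(z_t-z_{t-1})$, smoothness and convexity at $p_t$ give
\[
f(x_t)\le(1-\alpha_t)f(x_{t-1})+\alpha_tf(z)+\alpha_t\ip{\nabla f(p_t)}{z_t-z}+\tfrac L2\alpha_t^2\|z_t-z_{t-1}\|^2 .
\]
Multiply by $A_t$ and sum, using $A_t(1-\alpha_t)=A_{t-1}$, $A_0=0$ and $A_t\alpha_t^2\le2$.
\end{proof}

\subsection{Convergence of the Federated Learning Procedure}
\begin{lemma}[One stage]\label{lem:stage}
Let $k\ge\max(Q,1)$. Conditionally on the history before a stage, with probability at least $1-5e^{-k}$ we have $\Psi(z)\le\eps$ for all $z\in B(z_0,R)$. The stage uses at most
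\[
Cn(k+\ln n)+CR^2(\sigma_1^2+k\sigma_\infty^2)/\eps^2
\]
rounds. The PL inequality is not needed.
\end{lemma}
\begin{proof}
The number of rounds is $n(b_0+b)$, which obeys the stated bound by \eqref{eq:par}.

\emph{Centers.} Apply Lemma~\ref{lem:subset}, with $K=b_0$ and $\rho=\bar\sigma^2$, to the clean errors in the centering rounds of step $t$. Then remove the contaminated rounds, of which there are at most $Q\le b_0/8$. Except with probability $e^{-k}/n$, this leaves a set $\A^*$ of at least $3b_0/4$ rounds whose scatter about $\nabla f(p_t)$ has norm at most $576b_0\bar\sigma^2$.

The scatter of $\A^*$ about its own mean is no larger. The selected set $\A$ therefore obeys the same bound about $c_t$. We have $|\A\cap\A^*|\ge b_0/2$. Projecting on the direction of $c_t-\nabla f(p_t)$ and applying the triangle inequality in $\ell^2(\A\cap\A^*)$ gives $\sqrt{b_0/2}\,\|c_t-\nabla f(p_t)\|\le48\sqrt{b_0}\,\bar\sigma$. Thus, except with probability $e^{-k}$,
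\begin{equation}\label{eq:center}
\|c_t-\nabla f(p_t)\|^2\le4608\,\bar\sigma^2\qquad(t=1,\dots,n).
\end{equation}

\emph{Filtered gradients.} Number the $N=nb$ tested rounds consecutively, and let $\F_{j-1}$ be the history just before the $j$-th. For a round $j$ in step $t$, put $X_j=(\lambda\omega_t/b)J_t(g_j-c_t)$. From the first step that violates \eqref{eq:center} onward, replace both $X_j$ and $Y_j$ by zero for the purpose of the analysis. This replacement is predictable and changes nothing when \eqref{eq:center} holds.

Before such a step, the conditional second-moment matrix of $g_j-c_t$ has norm at most $68^2\bar\sigma^2$ and trace at most $68^2k\bar\sigma^2$. Also $\|J_t\|^2\le2$ and $\omega_t\le2/n$. By the choice of $b$,
\[
\|\Gamma_j\|\le\frac{8\cdot68^2\lambda^2\bar\sigma^2}{N^2}\le\frac kN,\qquad\tr\Gamma_j\le\frac{k^2}N .
\]
Let $e_t=\hat g_t-\nabla f(p_t)$. On \eqref{eq:center}, the sum of $\chi_jY_j-\bar X_j$ over step $t$ equals $\lambda\omega_tJ_te_t$. Apply Lemma~\ref{lem:sum} once with the partition into steps and once with a single block. Since $420k/\lambda=\tau$, with total probability at least $1-5e^{-k}$,
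\begin{equation}\label{eq:errors}
\sum_t\omega_t^2\|e_t\|^2\le\tau^2,\qquad\Big\|\sum_t\omega_tJ_te_t\Big\|\le\tau .
\end{equation}

\emph{Descent.} Let $z\in B(z_0,R)$. The projection step and Young's inequality give
\begin{align*}
\omega_t\ip{\hat g_t}{z_t-z}&\le\frac\tau{2R}\big(\|z_{t-1}-z\|^2-\|z_t-z\|^2-\|z_t-z_{t-1}\|^2\big),\\
-\omega_t\ip{e_t}{z_t-z_{t-1}}&\le\frac\tau{4R}\|z_t-z_{t-1}\|^2+\frac R\tau\omega_t^2\|e_t\|^2 .
\end{align*}
Since $A_n\ge12LR^2/\eps$, we have $L/A_n\le\tau/(4R)$. After substitution in \eqref{eq:psi}, the terms $\|z_t-z_{t-1}\|^2$ therefore have nonpositive coefficients, and
\[
\Psi(z)\le\frac{\tau R}2+\frac R\tau\sum_t\omega_t^2\|e_t\|^2+\sum_t\omega_t\ip{e_t}{z-z_{t-1}} .
\]
The last sum is the inner product of $\sum_t\omega_tJ_te_t$ with $(z-z_0,-R)$, a vector of norm at most $\sqrt2R$. By \eqref{eq:errors}, $\Psi(z)\le(\frac12+1+\sqrt2)\tau R\le\eps$.
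\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (ii) follows from Lemmas~\ref{lem:cert} and~\ref{lem:stage}, with $z$ a minimizer.

For part (i), write $R_l=4\sqrt{\eps_l/\mu}$ and $k_l=Q+\ln(10l^2/\delta)$. The conclusion of Lemma~\ref{lem:stage} holds in every stage, except with probability
\[
\sum_l5e^{-k_l}\le\sum_l\frac\delta{2l^2}\le\delta .
\]
Work on this event. Suppose that stage $l$ starts with error at most $2\eps_l$, as it does for $l=S$. By \eqref{eq:qg}, a minimizer lies within $R_l/2$ of its starting point. Lemmas~\ref{lem:cert} and~\ref{lem:stage} show that the stage ends with error at most $\eps_l$. Induction gives $f(\hat\theta)-f^\star\le\eps$. It also gives the two properties of the last stage used in Theorem~\ref{thm:audit}.

Every stage has $n=\lceil20\sqrt\kappa\,\rceil$, so the total number of rounds is at most
\[
C\sqrt\kappa\sum_{l=1}^S(k_l+\ln n)+\frac C{\mu\eps}\sum_{l=1}^S2^{-l}(\sigma_1^2+k_l\sigma_\infty^2).
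\]
Since $\sum_l2^{-l}\ln l$ converges, this is bounded by \eqref{eq:main}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{source} J. Liu, L. Du, Y. Li, R.-P. Liu, Y. Li, F. Teng, and F. Y. Hou, ``Adaptive federated learning to optimize integrated flows in cyber--physical data centers,'' arXiv:2511.00623, 2025.
\bibitem{lan} G. Lan, ``An optimal method for stochastic composite optimization,'' \emph{Math. Program.}, vol. 133, 2012.
\bibitem{gl} S. Ghadimi and G. Lan, ``Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II: Shrinking procedures and optimal algorithms,'' \emph{SIAM J. Optim.}, vol. 23, 2013.
\bibitem{nazin} A. Nazin, A. Nemirovsky, A. Tsybakov, and A. Juditsky, ``Algorithms of robust stochastic optimization based on mirror descent method,'' \emph{Autom. Remote Control}, vol. 80, 2019.
\bibitem{davis} D. Davis, D. Drusvyatskiy, L. Xiao, and J. Zhang, ``From low probability to high confidence in stochastic convex optimization,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021.
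\bibitem{gorbunov} E. Gorbunov, M. Danilova, and A. Gasnikov, ``Stochastic optimization with heavy-tailed noise via accelerated gradient clipping,'' in \emph{NeurIPS}, 2020.
\bibitem{sadiev} A. Sadiev \emph{et al.}, ``High-probability bounds for stochastic optimization and variational inequalities: The case of unbounded variance,'' in \emph{ICML}, 2023.
\bibitem{das} A. Das, D. Nagaraj, S. Pal, A. Suggala, and P. Varshney, ``Near-optimal streaming heavy-tailed statistical estimation with clipped SGD,'' in \emph{NeurIPS}, 2024.
\bibitem{zliu} Z. Liu, ``Clipped gradient methods for nonsmooth convex optimization under heavy-tailed noise: A refined analysis,'' preprint, 2025.
\bibitem{lm} G. Lugosi and S. Mendelson, ``Sub-Gaussian estimators of the mean of a random vector,'' \emph{Ann. Statist.}, vol. 47, 2019.
\bibitem{dl} J. Depersin and G. Lecu\'e, ``Robust sub-Gaussian estimation of a mean vector in nearly linear time,'' \emph{Ann. Statist.}, vol. 50, 2022.
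\bibitem{dkp} I. Diakonikolas, D. Kane, and A. Pensia, ``Outlier robust mean estimation with subgaussian rates via stability,'' in \emph{NeurIPS}, 2020.
\bibitem{prasad} A. Prasad, A. Suggala, S. Balakrishnan, and P. Ravikumar, ``Robust estimation via robust gradient estimation,'' \emph{J. R. Stat. Soc. B}, vol. 82, 2020.
\bibitem{gao} C. Gao, A. Lowy, X. Zhou, and S. Wright, ``Optimal rates for robust stochastic convex optimization,'' preprint, 2024.
\bibitem{ou} W. Ou and X. Wang, ``Tight heavy-tailed complexity bounds for optimizing Polyak--\L{}ojasiewicz objectives,'' arXiv:2609.03990, 2026.
\bibitem{gaucher} R. Gaucher, A. Dieuleveut, and H. Hendrikx, ``From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity,'' arXiv:2602.03329, 2026.
\bibitem{ruan} B. Ruan, X. Wang, and Y.-F. Liu, ``Byzantine-robust distributed SGD: A unified analysis and tight error bounds,'' arXiv:2604.10179, 2026.
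\bibitem{grsy} S. Goldwasser, G. Rothblum, J. Shafer, and A. Yehudayoff, ``Interactive proofs for verifying machine learning,'' in \emph{ITCS}, 2021.
\bibitem{ms} S. Mutreja and J. Shafer, ``PAC verification of statistical algorithms,'' in \emph{COLT}, 2023.
\bibitem{lns} G. Lan, A. Nemirovski, and A. Shapiro, ``Validation analysis of mirror descent stochastic approximation method,'' \emph{Math. Program.}, vol. 134, 2012.
\bibitem{ingster} Y. Ingster and I. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{cq} S. X. Chen and Y.-L. Qin, ``A two-sample test for high-dimensional data with applications to gene-set testing,'' \emph{Ann. Statist.}, vol. 38, 2010.
\bibitem{jl} E. Joly and G. Lugosi, ``Robust estimation of U-statistics,'' \emph{Stochastic Process. Appl.}, vol. 126, 2016.
\bibitem{bss} J. Batson, D. Spielman, and N. Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM J. Comput.}, vol. 41, 2012.
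\bibitem{sv} N. Srivastava and R. Vershynin, ``Covariance estimation for distributions with $2+\varepsilon$ moments,'' \emph{Ann. Probab.}, vol. 41, 2013.
\bibitem{csv} M. Charikar, J. Steinhardt, and G. Valiant, ``Learning from untrusted data,'' in \emph{STOC}, 2017.
\bibitem{catoni} O. Catoni, ``Challenging the empirical mean and empirical variance: A deviation study,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 48, 2012.
\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{NeurIPS}, 2011.
\bibitem{kns} H. Karimi, J. Nutini, and M. Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition,'' in \emph{ECML PKDD}, 2016.
\bibitem{allouah} Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, ``On the privacy-robustness-utility trilemma in distributed learning,'' in \emph{ICML}, 2023.
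\end{thebibliography}
\end{document}
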